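# STOCHASTIC CONVEX PROGRAMMING: THE COST OF APPROXIMATING SINGULAR MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

Rockafellar and Wets proved that a strictly feasible two-stage convex program with bounded decision sets has optimal multipliers in $(\mathscr L^\infty)^*$, and that these are limits of integrable ones. We ask how fast a nearly optimal multiplier can be found by repeatedly minimizing the Lagrangian, each time to a positive tolerance chosen by the method. Suppose the probability space is atomless, the data are normalized and Lipschitz, and there is one almost sure constraint, in which $d\ge5$ first-stage variables interact with the random element. For fixed $d$, the worst-case number of minimizations needed for accuracy $\epsilon$ is then of order $\epsilon^{-(d-1)/2}$, up to one logarithmic factor. The lower bound allows randomization, singular multipliers and augmented Lagrangians. For normalized problems with relatively complete recourse, $O(\epsilon^{-2}\log(1/\epsilon))$ minimizations suffice in every dimension.

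**1. Introduction.** We work with the model of Rockafellar and Wets [18] in the case of one inequality constraint. Let $(S,\Sigma,\sigma)$ be a probability space and let $C_1\subset R^{n_1}$, $C_2\subset R^{n_2}$ be nonempty compact convex sets. Write $X_0$ for the set of pairs $x=(x_1,x_2)$ with $x_1\in C_1$ and $x_2:S\to C_2$ measurable. The problem $\mathbf P$ is to minimize

$$c(x)=\int_S f_0(s,x_1,x_2(s))\,\sigma(ds)\tag{1.1}$$

over all $x\in X_0$ such that

$$\hat f(x)(s):=f_1(s,x_1,x_2(s))\le0\quad\text{almost surely}.\tag{1.2}$$

Each $f_i(s,\cdot,\cdot)$ is finite and convex on $R^{n_1}\times R^{n_2}$, and each $f_i(\cdot,x_1,x_2)$ is bounded and measurable. First-stage costs are included in $f_0$. Functions of $s$ that agree almost surely are identified.

A *multiplier* is a nonnegative functional $\nu\in(\mathscr L^\infty)^*$. It is the sum of a density $y\in\mathscr L^1$ and a singular part. We write $\nu(A)$ for $\nu(1_A)$ and put

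$$L(x,\nu)=c(x)+\nu(\hat f(x)),\qquad g(\nu)=\inf_{x\in X_0}L(x,\nu).\tag{1.3}$$

The basic dual $\mathbf D$ maximizes $g$ over densities, and the extended dual $\tilde{\mathbf D}$ maximizes it over all multipliers. Under strict feasibility, [18] gives

$$\min\mathbf P=\max\tilde{\mathbf D}=\sup\mathbf D\tag{1.4}$$

and identifies the solutions of $\tilde{\mathbf D}$ with the weak\* limits of maximizing nets for $\mathbf D$. The singular part can be dispensed with under relatively complete recourse [19]. Existence results of this kind have since been carried to Banach spaces [9] and to very general multistage models [15], and penalty approximations are studied in [8].

In finite dimensions, strict feasibility also gives rates of convergence for dual methods. Our question is how much of this survives in the setting of [18]. With $n$ scenarios, exponential weights need $O(\epsilon^{-2}\log n)$ Lagrangian minimizations [7], but this says nothing when $S$ is infinite. Dimension-free bounds are known when the constraint is concave in a random parameter ranging over a bounded convex set [3]. Without such structure, the cutting-set method has a covering bound of order $\epsilon^{-n_1}$ [12], and the bounds of [1] for infinite games are exponential in a combinatorial dimension of the game. The classical lower bounds [13] for maximizing an arbitrary concave function do not keep the primal dimension fixed. Those of [10] count payoffs read one at a time, whereas a Lagrangian minimization reveals the constraint value in all scenarios at once.

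We shall show that, for normalized Lipschitz data on an atomless space, the answer is governed by the number $d$ of first-stage variables that interact with $s$ in (1.2). For $d\ge2$, every method that minimizes the Lagrangian to positive tolerances needs at least $(4\epsilon)^{-(d-1)/2}-1$ minimizations in the worst case (§3). The examples have only purely singular optimal multipliers. Under relatively complete recourse the dependence on dimension disappears (§4). For $d\ge5$ we match the lower bound up to a logarithm and a factor depending on $d$ (§§5 and 6). The matching method reads the scenario prices $p$ that occur in the Kuhn-Tucker conditions of [17] and [18].

Several tools are borrowed. The lower bound is a resisting-oracle argument [13], with spherical caps as in Nemirovski's example for Kelley's method [14, §3.3]. The upper bound uses exponential weights [7], [11], experts indexed by their lists of mistakes [2], a sum of entropies at different scales as in [4], Csiszár's projection inequality [5], and Dudley's device of moving a point along its normal to a larger sphere [6].

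**2. Dual methods.** Call $\mathbf P$ *normalized* if

$$0\le f_0\le1\quad\text{and}\quad|f_1|\le1\quad\text{on }S\times C_1\times C_2,\tag{2.1}$$

$$\hat f(\tilde x)\le-\tfrac12\quad\text{for some }\tilde x\in X_0.\tag{2.2}$$

Let $B$ be the Euclidean unit ball of $R^d$, and put

$$\kappa=(d-1)/2 .$$

The class $\mathscr K_d$ consists of the normalized problems in which $x_1=(z,w)$, $C_1=Z\times W$ with $Z\subset B$, and

$$f_1(s,z,w,x_2)=b(s,z,x_2)+a(w).\tag{2.3}$$

We require that $|b|\le1$ on $S\times Z\times C_2$, and that $f_0$ and $b$ be 1-Lipschitz in $z\in R^d$ whenever $w\in W$ and $x_2\in C_2$. The dimensions of $w$ and $x_2$ are unrestricted, and $w$ may be absent.

A *query* consists of a multiplier $\nu$ and a tolerance $\eta>0$. An *answer* is a point $x\in X_0$ with

$$L(x,\nu)\le g(\nu)+\eta,\tag{2.4}$$

together with the number $c(x)$ and the whole function $\hat f(x)$. Thus it contains an $\eta$-supergradient of $g$ at $\nu$. When $\nu$ is a density $y$, the answer must also contain a function $p\in\mathscr L^1_{n_1}$ such that, almost surely, $(x_1,x_2(s))$ minimizes

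$$f_0(s,x_1',x_2')+y(s)f_1(s,x_1',x_2')-p(s)\cdot x_1'\quad\text{over }(x_1',x_2')\in R^{n_1}\times C_2.\tag{2.5}$$

This is condition (d) of [18, §5]. Answers always exist, because $L(\cdot,y)$ attains its minimum on $X_0$ by [16] and each minimizer admits such a $p$ by [17]. An *oracle* for $\mathbf P$ assigns an answer to each query.

A *dual method* is given $(S,\Sigma,\sigma)$, $C_1$, $C_2$ and, for problems in $\mathscr K_d$, the function $a$. After receiving $k-1$ answers, it produces an *estimate* $\hat\nu_k$, which is a multiplier, and a new query $(\nu_k,\eta_k)$. The *error* of the estimate is $\min\mathbf P-g(\hat\nu_k)$. Only queries are counted, and all other computation is free. The method may use a random seed, provided the numbers $\eta_k$, $\nu_k(A)$ and $\hat\nu_k(A)$ are random variables.

**3. Slow maximizing sequences.** The lower bound uses a single problem, depending on the method, on which all the estimates are poor at once.

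THEOREM 1. *Let $\sigma$ be atomless, $d\ge2$ and $0<\theta<1$. Let $\epsilon_1\ge\epsilon_2\ge\cdots$ be positive numbers with*

$$\sum_{k=1}^\infty(4\epsilon_k)^\kappa\le1.\tag{3.1}$$

*For every dual method there are a problem in $\mathscr K_d$ with $n_1=d+1$ and an oracle for it such that, with probability at least $1-\theta$,*

$$\min\mathbf P-g(\hat\nu_k)>\epsilon_k\quad\text{for all }k.$$

*Every solution of $\tilde{\mathbf D}$ for this problem is purely singular. The conclusion persists if each answer also discloses the germs of $f_0(s,\cdot)$ and $f_1(s,\cdot)$ at the returned point, for almost every $s$.*

*Proof.* By (3.1), $\epsilon_k\le1/4$ and $\epsilon_k\to0$. We first choose unit vectors $z_1,z_2,\dots$ with

$$z_j\cdot z_k-1\le-2\epsilon_j\quad\text{for }j<k.\tag{3.2}$$

The cap of unit vectors $z$ with $z_j\cdot z>1-2\epsilon_j$ is a graph over a $(d-1)$-dimensional ball of radius $\rho\le(4\epsilon_j)^{1/2}$. Its area is

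$$\rho^{d-1}\int_{|v|<1}(1-\rho^2|v|^2)^{-1/2}\,dv,$$

which is at most $\rho^{d-1}$ times the area of a hemisphere. By (3.1) the caps never cover more than half the sphere, so the $z_k$ can be chosen in succession. Define

$$b_k(z)=\max\{-2\epsilon_k,\ z_1\cdot z-1,\ \dots,\ z_{k-1}\cdot z-1\}.$$

These functions are convex and 1-Lipschitz, they increase with $k$, and $-1/2\le b_k\le0$ on $B$. From (3.2),

$$\begin{aligned}&b_k(z_i)=-2\epsilon_k=\min b_k&&\text{if }k\le i,\\&b_k(z)=z_i\cdot z-1\ \text{ for }z\text{ near }z_i&&\text{if }k>i.\end{aligned}\tag{3.3}$$

*The problem.* Let $S=S_0\supset S_1\supset\cdots$ be sets with $0<\sigma(S_k)\le\sigma(S_{k-1})/2$, to be selected below. Put $b(s,\cdot)=b_k$ on $S_{k-1}\setminus S_k$, and $b=0$ on the null set $\bigcap S_k$. Take

$$C_1=B\times[-\tfrac12,\tfrac12],\qquad C_2=\{0\},\qquad f_0=w+\tfrac12,\qquad f_1=b(s,z)-w.$$

This problem is in $\mathscr K_d$, with $w=1/2$ in (2.2). Since $\epsilon_k\to0$, a point is feasible exactly when $w\ge0$. Hence $\min\mathbf P=1/2$.

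At $x=(0,0)$ we have $c(x)=1/2$ and $\hat f(x)<0$ almost surely. A multiplier with a nonzero density part therefore has $g(\nu)\le L(x,\nu)<1/2$. In view of (1.4), all solutions of $\tilde{\mathbf D}$ are purely singular.

*The oracle.* Writing $m=\nu(S)$, we have

$$L(x,\nu)=\tfrac12+(1-m)w+\nu(b(\cdot,z)).\tag{3.4}$$

The *answer of index $i$* is the point $(z_i,w)$, with $w=-1/2$ if $m\le1$ and $w=1/2$ otherwise. For a density $y$ it is accompanied by $p=(y1_{S_i}z_i,\,1-y)$, which satisfies (2.5) by (3.3).

For every $z\in B$ we have $b(\cdot,z_i)-b(\cdot,z)\le1_{S_i}$. So this answer satisfies (2.4) whenever $\nu(S_i)\le\eta$. The oracle uses the least $i\ge1$ with this property, and gives any valid answer if there is none. By (3.3), the answer of index $i$, germs included, is determined by the query and by $S_1,\dots,S_i$.

*The sets.* Let $F_k$ be the event that

$$\nu_j(S_j)\le\eta_j\quad\text{and}\quad\hat\nu_j(S_j)<\tfrac12\quad\text{for all }j\le k.\tag{3.5}$$

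On $F_{k-1}$ the first $k-1$ answers have indices below $k$. By induction, the event $F_{k-1}$ and the values of $\nu_k,\eta_k,\hat\nu_k$ on it depend only on the seed and on $S_1,\dots,S_{k-1}$.

Divide $S_{k-1}$ into $n\ge2$ sets of equal measure. For a given seed in $F_{k-1}$, finite additivity shows that at most

$$Y=\nu_k(S)/\eta_k+2\hat\nu_k(S)$$

of these sets would violate (3.5) if taken as $S_k$. The average of $\Pr(F_{k-1}\setminus F_k)$ over the $n$ choices is thus at most $E[1_{F_{k-1}}\min\{1,Y/n\}]$, which tends to zero as $n\to\infty$. Choose $n$ and then $S_k$ so that $\Pr(F_{k-1}\setminus F_k)\le\theta2^{-k}$. Then all the $F_k$ occur with probability at least $1-\theta$.

*The error.* Let $m=\hat\nu_k(S)$. Evaluate (3.4) for $\hat\nu_k$ at $z_k$ and the best $w$. On $F_k$ this gives

$$\tfrac12-g(\hat\nu_k)\ \ge\ \tfrac12|1-m|+2\epsilon_k\big(m-\hat\nu_k(S_k)\big)\ \ge\ 2\epsilon_k\big(1-\hat\nu_k(S_k)\big)\ >\ \epsilon_k,$$

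where the middle inequality uses $2\epsilon_k\le1/2$. This proves the theorem.

One may take for $\epsilon_k$ a suitable multiple of $(k\log^2(k+1))^{-2/(d-1)}$. Consequently no rate $k^{-\alpha}$ with $\alpha>0$ is available in all dimensions, even with a constant that depends on the problem. It does not help to ask only for the optimal value.

COROLLARY. *Under the hypotheses of Theorem 1, suppose a dual method guesses $\min\mathbf P$ after $k-1$ answers. Then for some problem in $\mathscr K_d$ and some oracle, the guess is wrong by at least $\epsilon_k$ with probability at least $(1-\theta)/2$.*

*Proof.* Modify the problem above by setting $b(s,\cdot)=b_k$ on all of $S_{k-1}$. The optimal value becomes $1/2-2\epsilon_k$. The answers of index $i<k$ are unchanged, and they remain valid when $\nu(S_i)\le\eta$. On $F_{k-1}$ the method therefore makes the same guess for two problems whose values differ by $2\epsilon_k$.

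REMARK. The theorem extends to penalty methods and to the method of multipliers. Let a query also specify a function $\Psi(s,t)$ that is measurable in $s$, continuous and nondecreasing in $t$, and summable for $t=\pm1$. Let it ask for an $\eta$-minimizer of

$$L(x,\nu)+\int_S\Psi(s,\hat f(x)(s))\,\sigma(ds).$$

Put $\nu'=\nu+\Psi(\cdot,1)-\Psi(\cdot,-1)$. For fixed $w$, moving $z$ to $z_i$ raises this objective by at most $\nu'(S_i)$. The best $w$ for $z=z_i$ is determined by the query and $S_1,\dots,S_i$. The same proof therefore applies, with $\nu'$ in place of $\nu$ in every comparison with a tolerance.

**4. Exponential weights and relatively complete recourse.** All our upper bounds use the following scheme. Fix $0<\delta\le1/3$, a finite set $\Lambda$ (possibly empty) and a number $M\ge\max\{1,|\Lambda|\}$. Before round $t$, suppose we are supplied with a bounded probability density $\mu_t^\ell$ for each $\ell\in\Lambda$, and with a set $G_t$ such that $\sigma(G_t)\le\delta^2$.

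Let $x^t$ be the point returned in round $t$, and let $u_t=\hat f(x^t)$. Define

$$U_t=\sum_{j<t}u_j,\qquad V_t^\ell=\sum_{j<t}\int u_j\mu_j^\ell\,d\sigma,\qquad \Omega_t=1+\int e^{\delta U_t}d\sigma+\frac1M\sum_{\ell}e^{\delta V_t^\ell}.$$

The query in round $t$ has tolerance $\delta$ and density

$$y_t=y_t'+\delta^{-1}1_{G_t},\qquad y_t'=\frac2{\Omega_t}\Big(e^{\delta U_t}+\frac1M\sum_\ell e^{\delta V_t^\ell}\mu_t^\ell\Big).\tag{4.1}$$

After $T$ rounds, let $\bar x$ and $\bar y$ be the averages of the $x^t$ and the $y_t$. The estimate is $\bar y$. Put

$$r=(\delta T)^{-1}\log\Omega_{T+1}\ge0.$$

PROPOSITION 1. *Let $\mathbf P$ be normalized and $\delta^2T\ge\log(1/\delta)$. Suppose $\xi\ge0$ satisfies*

$$\min_{x_2\in C_2}f_1(s,\bar x_1,x_2)\le r+\xi\quad\text{almost surely}.\tag{4.2}$$

*Then $\min\mathbf P-g(\bar y)\le9\delta+2\xi$.*

*Proof.* Since $e^v\le1+v+v^2$ for $|v|\le1$,

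$$\Omega_{t+1}\le\Omega_t\Big(1+\delta^2+\frac\delta2\int u_ty_t'\,d\sigma\Big).$$

Take logarithms and sum, using $\Omega_1\le3$ and $\delta^2T\ge\log3$. The result is $T^{-1}\sum_t\int u_ty'_t\,d\sigma\ge2r-4\delta$. Replacing $y_t'$ by $y_t$ costs at most $\delta$, and so does the tolerance. As $g$ is concave and $c$ is convex,

$$g(\bar y)\ge c(\bar x)+2r-6\delta.\tag{4.3}$$

We now make $\bar x$ feasible. We have $\hat f(\bar x)\le U_{T+1}/T$ and $\int e^{\delta U_{T+1}}d\sigma\le e^{\delta Tr}$. By Markov's inequality, the set where $\hat f(\bar x)>r+\delta$ has measure at most $e^{-\delta^2T}\le\delta$.

Put $\tau=r+\xi+\delta$. On that set, replace $\bar x_2(s)$ by the first point of a fixed dense sequence in $C_2$ at which $f_1(s,\bar x_1,\cdot)\le\tau$. Such a point exists by (4.2). We obtain $x'\in X_0$ with $\hat f(x')\le\tau$ and $c(x')\le c(\bar x)+\delta$. By (2.2), the point $(x'+2\tau\tilde x)/(1+2\tau)$ is feasible. Hence

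$$\min\mathbf P\le c(x')+2\tau\le c(\bar x)+2r+2\xi+3\delta.$$

Comparison with (4.3) finishes the proof.

The problem has *relatively complete recourse* if, for each $x_1\in C_1$, one has $\min_{x_2\in C_2}f_1(s,x_1,x_2)\le0$ almost surely.

THEOREM 2. *Let $0<\epsilon\le1$. There is a deterministic dual method that achieves error at most $\epsilon$ with $\lceil81\epsilon^{-2}\log(9/\epsilon)\rceil$ queries on every normalized problem with relatively complete recourse. It does not read the functions $p$.*

*Proof.* Take $\Lambda$ and all $G_t$ empty, $M=1$ and $\delta=\epsilon/9$. Condition (4.2) holds with $\xi=0$.

**5. Locating the induced constraints.** Without relatively complete recourse, (4.2) may fail on a set whose measure is too small for the weights $e^{\delta U_t}$ to detect. The densities $\mu_t^\ell$ will search for such sets. In this section $\mathbf P\in\mathscr K_d$, $d\ge5$ and $\delta\le1/16$. The exponent $\kappa$ comes from the following count.

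PROPOSITION 2. *Let $0<\rho\le1$. For $i=1,\dots,m$, let $z_i\in B$, $|q_i|\le4$ and $r_i\ge\rho$. Suppose that for $i<j$*

$$q_i\cdot(z_i-z_j)\ge r_i,\qquad q_j\cdot(z_j-z_i)\ge r_j-r_i-\rho/4.\tag{5.1}$$

*Then $m\le7d(200/\rho)^\kappa$.*

*Proof.* For $i<m$ the first inequality gives $r_i\le2|q_i|$, so $q_i\ne0$. Choose $\beta_i>0$ such that $\zeta_i=z_i+\beta_iq_i$ has norm 2. Then $1\le\beta_i|q_i|\le3$, whence $\beta_i\ge1/4$ and $\beta_ir_i\le6$.

Sort the indices $i<m$ into classes by the conditions

$$\beta\le\beta_i<\tfrac32\beta,\qquad R\le r_i<\tfrac32R,$$

where $4\beta$ and $R/\rho$ run through $1,\frac32,(\frac32)^2,\dots$. If $i<j$ lie in the same class, then

$$\begin{aligned}\tfrac14|\zeta_i-\zeta_j|^2&\ge(\beta_iq_i-\beta_jq_j)\cdot(z_i-z_j)\\&\ge\beta_ir_i+\beta_j(r_j-r_i-\rho/4)\\&=\beta_ir_j-(\beta_j-\beta_i)(r_i-r_j)-\beta_j\rho/4\\&\ge\big(1-\tfrac14-\tfrac38\big)\beta R.\end{aligned}$$

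The points $\zeta_i$ of a nonempty class are thus at least $\Delta=(\beta R)^{1/2}$ apart, and $\Delta\le\sqrt6<3$. The open balls of radius $\Delta/2$ about them are disjoint and lie between the spheres of radii $2\pm\Delta/2$. Comparing volumes, the class has at most

$$2d(1+4/\Delta)^{d-1}\le2d\big(49/(\beta R)\big)^\kappa$$

members. Since $\kappa\ge2$, summation over the classes gives $m-1\le2d(9/5)^2(196/\rho)^\kappa$, which implies the assertion.

We next extract affine minorants from the answers. Let

$$h(s,z)=\min_{x_2\in C_2}b(s,z,x_2).$$

This function is measurable in $s$, convex and 1-Lipschitz in $z$, and bounded by 1 in absolute value on $S\times Z$. Write $x_1^t=(z_t,w_t)$. The method knows the function

$$v_t(s)=u_t(s)-a(w_t)=b(s,z_t,x_2^t(s))\ge h(s,z_t).\tag{5.2}$$

On $G_t$ we have $y_t\ge1/\delta$. There, let $q_t(s)$ be the $z$-component of the returned $p(s)$, divided by $y_t(s)$. Varying $z$ alone in (2.5) gives $|q_t(s)|\le1+\delta$. Varying $z\in Z$ and $x_2\in C_2$, and using $0\le f_0\le1$, gives

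$$h(s,z)\ge v_t(s)-\delta+q_t(s)\cdot(z-z_t)\quad\text{for all }z\in Z,\text{ almost surely on }G_t.\tag{5.3}$$

Let $\Lambda$ be the set of affine functions whose slope belongs to a fixed $\delta/4$-net in $2B$ and whose constant term is a multiple of $\delta/2$ in $[-5,4]$. The net can be taken with at most $(1+16/\delta)^d$ points, so

$$|\Lambda|\le M:=(20/\delta)^{d+1}.$$

Every affine function $\alpha$ with slope in $2B$ and $|\alpha(0)|\le4$ has a *rounding*, that is, a $\lambda\in\Lambda$ with $\alpha-\delta\le\lambda\le\alpha$ on $B$. We always take the first one in a fixed ordering of $\Lambda$. Rounding the right side of (5.3) gives a measurable map $s\mapsto\lambda_{t,s}\in\Lambda$, known to the method, such that almost surely on $G_t$

$$\lambda_{t,s}\le h(s,\cdot)\ \text{ on }Z,\qquad\lambda_{t,s}(z_t)\ge h(s,z_t)-2\delta.\tag{5.4}$$

For $\ell\in\Lambda$, consider the measurable set

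$$H_\ell=\{s\mid\ell\le h(s,\cdot)\text{ on }Z\}.$$

The method does not know this set. The next result says that it can nevertheless do almost as well as if it placed all its mass there.

PROPOSITION 3. *Suppose that*

$$T\ge900\,d\,(25/\delta)^\kappa\log(2M).\tag{5.5}$$

*Then $\mu_t^\ell$ and $G_t$ can be chosen, using only the earlier answers, so that $\sigma(G_t)\le\delta^2$ and*

$$\sum_{t=1}^T\int\big(\ell(z_t)-v_t\big)\mu_t^\ell\,d\sigma\le17\delta T\quad\text{whenever }\sigma(H_\ell)>0.\tag{5.6}$$

*If (5.5) is replaced by $T\ge(3/\delta)^d$, the same can be done without reading the functions $p$.*

*Proof.* Each $\ell$ is treated separately, in two phases, and we omit it from the notation. The rules are defined for every $\ell$, but in the estimates we assume $\sigma(H_\ell)>0$. Then $\ell\le1$ on $Z$, so the *loss* $e_t=\ell(z_t)-v_t$ is at most 2.

*First phase.* Let $A_1=S$ and

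$$A_{t+1}=\{s\in A_t\mid e_t(s)\le0\}.\tag{5.7}$$

By (5.2), these sets contain $H_\ell$. As long as $\sigma(A_t)>\delta^2/M$, let $\mu_t$ be uniform on $A_t$. Then

$$\int e_t\mu_t\,d\sigma\le2\big(1-\sigma(A_{t+1})/\sigma(A_t)\big).$$

Bound the last round of the phase by 2, and use $1-v\le\log(1/v)$ in the others. The total loss in this phase is at most

$$2+2\log(M/\delta^2)\le5\log M.\tag{5.8}$$

The second phase begins at the first round with $\sigma(A_t)\le\delta^2/M$. Denote that set by $A$. If it is null, put $\mu_t=1$ from then on; this cannot happen when $\sigma(H_\ell)>0$. Let $G_t$ be the union of the sets $A$ over those $\ell$ that are in their second phase at round $t$. Then $\sigma(G_t)\le\delta^2$, and (5.3) and (5.4) are available on $A$ throughout the second phase.

*Second phase.* Put $\gamma_k=16\delta\,2^k$ for $k=0,\dots,K$, where $K$ is least with $\gamma_K\ge1$. For each $s\in A$ and each $k$ we keep a list, initially empty. Let $E_{k,t}$ be the set of $s\in A$ such that every function $\lambda$ in the $k$th list of $s$ before round $t$ satisfies

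$$\lambda(z_t)<\ell(z_t)-\gamma_k.\tag{5.9}$$

For $s\in E_{k,t}$, append $\lambda_{t,s}$ to that list, together with the date $t$.

Listed functions are minorants of $h(s,\cdot)$ on $Z$. Hence $e_t(s)>\gamma_k$ implies $s\in E_{k,t}$. Considering the largest such $k$, if there is one, we find

$$e_t\le16\delta+2\sum_k\gamma_k1_{E_{k,t}}\quad\text{on }A.\tag{5.10}$$

The lists of almost every $s\in H_\ell$ are short. To see this, number the entries of its $k$th list $\lambda_1,\dots,\lambda_m$, and let $z_1',\dots,z_m'$ be the points returned at their dates. Let $q_i$ be the slope of $\lambda_i-\ell$, and put

$$r_i=h(s,z'_i)-\ell(z'_i)+\gamma_k-2\delta,\qquad\rho=\gamma_k/2.$$

Then $|q_i|\le4$, $r_i\ge\rho$, $\rho\le1$ and $2\delta\le\rho/4$. For $i<j$, (5.4) and (5.9) give

$$q_i\cdot(z_i'-z_j')=(\lambda_i-\ell)(z_i')-(\lambda_i-\ell)(z_j')\ge r_i,$$

$$q_j\cdot(z_j'-z_i')=(\lambda_j-\ell)(z_j')-(\lambda_j-\ell)(z_i')\ge r_j-r_i-2\delta.$$

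By Proposition 2, the length of the list never exceeds

$$m_k=7d(25/\delta)^\kappa2^{-k\kappa}.\tag{5.11}$$

We now define the densities. Before round $t$, the $k$th lists divide $A$ into finitely many cells. Let $\mathscr Q_{k,t}$ be the family of cells of positive measure. A cell $Q$ whose list has length $m$ receives the weight $\pi(Q)=(2M)^{-m}$; the dependence on $k$ and $t$ is understood. For a probability density $\mu$ on $A$, write $\mu(Q)=\int_Q\mu\,d\sigma$ and set

$$J_t(\mu)=\sum_k\gamma_k\sum_{Q\in\mathscr Q_{k,t}}\mu(Q)\log\frac{\mu(Q)}{\pi(Q)}.$$

This is a continuous function of the masses of the cells in the common refinement of the $K+1$ partitions. Let $\mu_t$ be a minimizer that is constant on those cells, and let $\Phi_t$ be the minimum.

At the start of the phase, $\Phi_t=0$. To bound $\Phi_{T+1}$, concentrate $\mu$ on a cell of the refinement that meets $H_\ell$ in positive measure. By (5.11) and $\kappa\ge2$,

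$$\Phi_{T+1}\le\log(2M)\sum_k\gamma_km_k\le224\,d\,\delta\,(25/\delta)^\kappa\log(2M).\tag{5.12}$$

We claim that

$$\Phi_{t+1}\ge\Phi_t+\tfrac12\sum_k\gamma_k\,\mu_t(E_{k,t}).\tag{5.13}$$

First, $\mu_t(Q)>0$ for every $Q\in\mathscr Q_{k,t}$. Otherwise $J_t$ would have derivative $-\infty$ at $\mu_t$ in the direction of the uniform density on $A$. The first-order condition at $\mu_t$ therefore yields, for every $\mu$,

$$J_t(\mu)\ge\Phi_t+\sum_k\gamma_k\sum_{Q\in\mathscr Q_{k,t}}\mu(Q)\log\frac{\mu(Q)}{\mu_t(Q)}.$$

Next, $E_{k,t}$ is a union of cells of $\mathscr Q_{k,t}$. In round $t$ each such cell $Q$ splits into at most $M$ cells, of total weight at most $\pi(Q)/2$. The other cells and their weights are unchanged. By the log-sum inequality,

$$J_{t+1}(\mu)\ge J_t(\mu)+(\log2)\sum_k\gamma_k\,\mu(E_{k,t}).$$

Put $\omega_k(Q)=\mu_t(Q)/2$ if $Q\subset E_{k,t}$, and $\omega_k(Q)=\mu_t(Q)$ otherwise. Combining the last two displays and applying the log-sum inequality again,

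$$J_{t+1}(\mu)-\Phi_t\ge\sum_k\gamma_k\sum_{Q\in\mathscr Q_{k,t}}\mu(Q)\log\frac{\mu(Q)}{\omega_k(Q)}\ge-\sum_k\gamma_k\log\big(1-\tfrac12\mu_t(E_{k,t})\big).$$

This proves (5.13). By (5.10) and (5.13), the loss in the second phase is at most $16\delta T+4\Phi_{T+1}$. With (5.8) and (5.12), the total loss is at most

$$16\delta T+896\,d\,\delta\,(25/\delta)^\kappa\log(2M)+5\log M,$$

and this is at most $17\delta T$ by (5.5).

*Second phase without $p$.* Keep the sets $G_t$ as above, but continue the recursion (5.7), with $\mu_t$ uniform on $A_t$ (or $\mu_t=1$ if $A_t$ is null). Let $\Delta_t$ be the smaller of 1 and the distance from $z_t$ to the earlier points of the second phase, with $\Delta_t=1$ in its first round.

If $j<t$ is a round of this phase and $s\in A_t$, then (5.3) gives $h(s,z_j)\ge\ell(z_j)-\delta$. Since $\ell-h(s,\cdot)$ is 3-Lipschitz and $e_t\le2$, it follows that $e_t\le\delta+3\Delta_t$ on $A_t$. For $0<v<1$, at most $(3/v)^d$ rounds have $\Delta_t>v$. Therefore

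$$\sum_t\Delta_t\le\delta T+\int_\delta^1(3/v)^d\,dv\le2\delta T.$$

The loss in this phase is thus at most $7\delta T$. Finally, for $d\ge5$,

$$\delta^{-2}\log M\le20(d+1)\delta^{-3}\le(3/\delta)^d,\tag{5.14}$$

so (5.8) contributes at most $\delta T$. This gives (5.6) again and completes the proof.

**6. Main result on complexity.** Let $N_d(\epsilon)$ be the least $T$ for which some dual method has the following property: for every problem in $\mathscr K_d$ and every oracle, its estimate after $T$ answers has error at most $\epsilon$ with probability at least $1/2$.

THEOREM 3. *There is an absolute constant $C$ such that, if $\sigma$ is atomless, $d\ge5$ and $0<\epsilon\le1/4$, then*

$$\Big(\frac1{4\epsilon}\Big)^{(d-1)/2}-1\ \le\ N_d(\epsilon)\ \le\ \Big(\frac C\epsilon\Big)^{(d-1)/2}\log\frac1\epsilon.\tag{6.1}$$

*The upper bound holds on every probability space. It is achieved by a deterministic method that uses only bounded densities and the fixed tolerance $\epsilon/50$. A method that does not read the functions $p$ can achieve error at most $\epsilon$ with $\lceil(150/\epsilon)^d\rceil$ queries.*

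*Proof.* Suppose $T+1<(4\epsilon)^{-\kappa}$. Take $\epsilon_1=\dots=\epsilon_{T+1}=\epsilon$, and let the remaining terms decrease fast enough for (3.1). By Theorem 1 with $\theta=1/4$, $T$ answers do not suffice. This is the lower bound.

For the upper bounds, take $\delta=\epsilon/50$ and run the scheme (4.1) with the choices of Proposition 3. Let $T$ be the least integer allowed by the relevant version of that proposition. In both versions $\delta^2T\ge\log M\ge\log(1/\delta)$, by (5.5) or (5.14). We verify (4.2) with $\xi=19\delta$.

Write $\bar x_1=(\bar z,\bar w)$. Discard the finitely many sets $H_\ell$ that are null, and fix any remaining $s$. Let $\ell$ be the rounding of an affine function supporting $h(s,\cdot)$ at $\bar z$. Then $s\in H_\ell$, so $\sigma(H_\ell)>0$, and $\ell(\bar z)\ge h(s,\bar z)-\delta$. By (5.6) and the convexity of $a$,

$$V_{T+1}^\ell/T\ \ge\ a(\bar w)+\ell(\bar z)-17\delta\ \ge\ a(\bar w)+h(s,\bar z)-18\delta.$$

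On the other hand, $e^{\delta V_{T+1}^\ell}\le M\,\Omega_{T+1}$, so

$$V_{T+1}^\ell/T\ \le\ r+(\delta T)^{-1}\log M\ \le\ r+\delta.$$

Thus $a(\bar w)+h(s,\bar z)\le r+19\delta$, which is (4.2). By Proposition 1 the error is at most $47\delta\le\epsilon$.

The number of queries in the first version is

$$\Big\lceil900\,d\,(1250/\epsilon)^\kappa\log\big(2(1000/\epsilon)^{d+1}\big)\Big\rceil,$$

which is at most the right side of (6.1) for a suitable absolute $C$. In the second version it is $\lceil(150/\epsilon)^d\rceil$. The theorem follows.

REMARK. The lower bound permits arbitrary singular queries and arbitrarily small tolerances, while the upper bound uses neither. For fixed $d\ge5$, these freedoms together can therefore save at most a factor $O(\log(1/\epsilon))$ in the worst case.

The lower bound concerns methods that act through prices or penalties on the constraint (1.2). It does not apply to methods that choose $x_1$ themselves, add a proximal term in $x_1$, or price separate copies of $x_1$. Its proof needs $\eta_k>0$, and we make no claim about exact minimization. We also leave open whether the logarithm in (6.1) is needed, what the exponent is for $d\le4$, and where it lies between $(d-1)/2$ and $d$ when $p$ is withheld.
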